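\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}

\title{How Far Beyond the Feasible Set Must a Quasiconvex Objective Be Lipschitz? Exact Complexity and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study the minimization of a function over a compact convex set when quasiconvexity and a Lipschitz constant $L$ are guaranteed only within distance $\delta$ of that set. For convex functions, $\delta$ plays no role. For quasiconvex functions, we compute the dimension-free minimax error after $k$ oracle calls exactly, for all $k$ and $\delta$, and show that a normalized subgradient method with explicit step sizes attains it. If $D$ bounds the initial distance to a solution, the error equals the convex value $LD/\sqrt{k}$ if and only if $\delta\geq D\sqrt{k-1}/k$. When $\delta=\lambda D/\sqrt{k}$ with $\lambda<1$, it tends to an explicit positive constant, even for randomized methods. For strongly quasiconvex functions with modulus $\mu$, we prove the function-value bound $2L^2/(\mu(k+1))$ when $\delta\geq 2L/(\mu(k+1))$, and we show that the optimal order is only $k^{-1/2}$ when $\delta=\lambda L/(\mu k)$ with $\lambda<1$. Finally, for small $\delta$, the center of gravity method has optimal order of complexity in every dimension, already at constant relative accuracy.
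\end{abstract}

\section{Introduction}

The complexity of nonsmooth convex minimization has been understood since the work of Nemirovski and Yudin \cite{NY}. Suppose that the subgradients are bounded by $L$ on the feasible set $M$ and that the initial point is within distance $D$ of a solution. Then $k$ test points suffice for an error of $LD/\sqrt{k}$, and Drori and Teboulle \cite{DT} showed that this is the exact minimax value. Under strong convexity with modulus $\mu$, the error is at most $2L^2/(\mu(k+1))$ \cite{LSB}. Neither estimate involves the objective away from $M$.

Nesterov \cite{N84} obtained the order $k^{-1/2}$ for quasiconvex functions by normalizing the subgradient. This approach was developed by Kiwiel \cite{Kiwiel}, by Hazan, Levy and Shalev-Shwartz \cite{HLS}, and more recently in \cite{N23,SX}. Its conversion into a bound on function values uses the growth of the objective on a full ball, and a ball around a constrained minimizer usually contains infeasible points. One cannot simply redefine the objective at those points: De Bernardi and Vesel\'y \cite{DV} proved that every convex body of dimension at least two carries a Lipschitz quasiconvex function with no Lipschitz quasiconvex extension to the whole space.

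The issue is visible in the recent paper of Khachatryan and Lara \cite{KL}. For strongly quasiconvex functions, they estimate the distance from the iterates to the solution using strong quasiconvexity and bounded subgradients on $M$ alone. Matos Ascona et al.\ \cite{Matos} obtain the rate $O(1/k)$ for the squared distance without Clarke regularity. Combined with a Lipschitz bound, these results give $O(k^{-1/2})$ for the function values. In contrast, the function-value estimates of \cite{KL} for quasiconvex objectives assume quasiconvexity and a Lipschitz constant on the much larger set $M+\operatorname{diam}(M)B_1(0)$. This leads us to ask how large the enlargement has to be, and what any method can achieve when it is smaller. We have not found this question in the literature.

\paragraph{Our contributions.}
Let $\Err_k(\mu,\delta)$ be the minimax error after $k$ test points when the objective is $L$-Lipschitz and (strongly) quasiconvex with modulus $\mu\geq0$ on $M+\delta B_1(0)$. The worst case is taken over the objective, the set $M$ and the dimension.

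Our main result, Theorem \ref{th:exact}, determines $\Err_k(0,\delta)$ exactly through a scalar recursion, which also gives the step sizes of an optimal method. It implies the following threshold (Theorem \ref{th:threshold}). For $\delta=\lambda D/\sqrt{k}$,
\[
\Err_k(0,\delta)=\frac{LD}{\sqrt{k}}\quad\text{if }\lambda\geq1,
\qquad
\lim_{k\to\infty}\Err_k(0,\delta)=sLD\quad\text{if }0<\lambda<1,
\]
where $s\in(0,1)$ solves $1-4s+3s^2-2s^2\ln s=\lambda^2$. That a width of order $D/\sqrt{k}$ suffices is contained in the classical analysis. What is new is its necessity, the exact threshold, and the exact error below it. For small $\delta$, we also show that accuracy $\varepsilon$ costs $\Theta(n\ln(LD/\varepsilon))$ calls in dimension $n$ as soon as $\varepsilon/(LD)$ is below an absolute constant (Theorem \ref{th:dimension}).

For $\mu>0$, we improve the function-value rate from $O(k^{-1/2})$ to $2L^2/(\mu(k+1))$ on a neighborhood of width $2L/(\mu(k+1))$ (Theorem \ref{th:upperstrong}). We determine the complexity up to absolute constants (Theorem \ref{th:order}) and locate the transition between the orders $k^{-1/2}$ and $k^{-1}$ within a factor of two (Theorem \ref{th:transition}). In particular, with assumptions on $M$ alone, strong quasiconvexity does not preserve the strongly convex rate for function values.

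\medskip

Section \ref{sec:prelim} describes the problem class and the oracle model. Section \ref{sec:upper} contains the upper bounds, and Section \ref{sec:lower} constructs the hard instances. The two are matched in Section \ref{sec:qc} for quasiconvex functions and in Section \ref{sec:sqc} for strongly quasiconvex functions.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We use the Euclidean norm throughout. We write $B_r(x)$ for the closed ball with center $x$ and radius $r$, $\Pi_M$ for the projection onto $M$, $\partial f$ for the Clarke subdifferential \cite{Clarke}, and $t_+=\max\{t,0\}$.

Let $\Omega$ be convex and $\mu\geq0$. Consider the inequality
\begin{equation}\label{eq:sqc}
f(x+t(y-x))\leq\max\{f(x),f(y)\}-\frac{\mu}{2}t(1-t)\|x-y\|^2,
\quad x,y\in\Omega,\ t\in[0,1].
\end{equation}
It defines quasiconvexity on $\Omega$ when $\mu=0$, and strong quasiconvexity with modulus $\mu$ when $\mu>0$.

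The constants $L,D>0$ are fixed from now on. For $\mu\geq0$ and $\delta>0$, the class $\mathcal P(\mu,\delta)$ consists of the triples $(M,x^0,f)$, where $M\subset\R^n$ is compact and convex, $x^0\in M$, $f:\R^n\to\R$ is locally Lipschitz, and:
\begin{itemize}
\item[(A1)] $f$ is $L$-Lipschitz and satisfies \eqref{eq:sqc} on $\Omega_\delta:=M+\delta B_1(0)$;
\item[(A2)] $f$ attains its minimum $f^*$ over $M$ at a point $x^*$ with $\|x^0-x^*\|\leq D$;
\item[(A3)] $0\notin\partial f(x)$ whenever $x\in M$ and $f(x)>f^*$.
\end{itemize}
Condition (A3) excludes plateaus. It is weaker than the nondegeneracy condition of \cite[Theorem 2]{KL}, and by Lemma \ref{lem:first} it is automatic when $\mu>0$.

A \emph{method} knows $M$, $x^0$, $k$ and the parameters of the class. It chooses test points $x^1,\ldots,x^k\in\R^n$ one at a time, and after each choice it learns the germ of $f$ at that point. Thus the model covers function values, finite differences, subgradients and higher derivatives. A randomized method is a probability distribution over deterministic ones. The output counts as a test point, and the error is
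\[
\min\{f(x^j)-f^*:\ 1\leq j\leq k,\ x^j\in M\},\qquad \min\emptyset=+\infty.
\]
We denote by $\Err_k^n(\mu,\delta)$ the infimum, over randomized methods, of the worst expected error on the instances of $\mathcal P(\mu,\delta)$ in $\R^n$. We put
\[
\Err_k(\mu,\delta):=\sup_n\Err_k^n(\mu,\delta).
\]
These quantities are nonincreasing in $\mu$ and $\delta$. A lower bound for some $\delta>0$ applies, in particular, to problems with assumptions on $M$ alone.

The following first-order inequality is known; see \cite{Vial,Matos}. We include a proof of the version that we use.

\begin{lemma}\label{lem:first}
Assume {\rm (A1)}. If $x\in M$, $y\in\Omega_\delta$ and $f(y)<f(x)$, then every $g\in\partial f(x)$ satisfies
\[
\|g\|\leq L\qquad\text{and}\qquad\langle g,x-y\rangle\geq\frac{\mu}{2}\|x-y\|^2.
\]
\end{lemma}

\begin{proof}
Let $f$ be differentiable at a point $z$ so close to $x$ that $z\in\operatorname{int}\Omega_\delta$ and $f(z)>f(y)$. Then $\|\nabla f(z)\|\leq L$. Applying \eqref{eq:sqc} to $z$ and $y$ and letting $t\downarrow0$ gives $\langle\nabla f(z),z-y\rangle\geq\frac{\mu}{2}\|z-y\|^2$. The set $\partial f(x)$ is the convex hull of the limits of such gradients as $z\to x$, so both inequalities pass to $g$.
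\end{proof}

\section{A Normalized Subgradient Method}\label{sec:upper}

All our dimension-free upper bounds are achieved by the iteration
\begin{equation}\label{eq:method}
x^1=x^0,\qquad x^{j+1}=\Pi_M\Big(x^j-\rho_j\frac{g^j}{\|g^j\|}\Big),\qquad g^j\in\partial f(x^j).
\end{equation}
It stops if $g^j=0$, in which case $x^j$ is optimal by (A3).

We first measure how far the hyperplane defined by a subgradient must be from the solution. For $r>0$, let $\ell:=\sqrt{(r^2-\delta^2)_+}$. For $d>r$, define $m_r(d)>0$ by
\begin{equation}\label{eq:margin}
\frac{1}{m_r(d)^2}=\frac{1}{r^2}+\frac{1}{\delta^2}\Big(\frac{\ell}{r}-\frac{r}{d}\Big)_+^2 .
\end{equation}
This function is continuous in $(r,d)$ and nonincreasing in $d$, and $\min\{r,\delta\}\leq m_r(d)\leq r$. It equals $r$ if $d\ell\leq r^2$, whereas
\begin{equation}\label{eq:margin2}
m_r(d)=\frac{\delta d}{\sqrt{(d-\ell)^2+\delta^2}}<r\qquad\text{if }d\ell>r^2.
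\end{equation}

\begin{lemma}\label{lem:margin}
Consider an instance of $\mathcal P(0,\delta)$, and let $x\in M$ satisfy $f(x)>f^*+Lr$ with $r>0$. Then $d:=\|x-x^*\|>r$, and
\[
\Big\langle\frac{g}{\|g\|},x-x^*\Big\rangle\geq m_r(d),\qquad\forall\,g\in\partial f(x).
\]
\end{lemma}

\begin{proof}
Put $\nu=g/\|g\|$ and $u=(x-x^*)/d$. Every $y\in\Omega_\delta\cap B_r(x^*)$ satisfies $f(y)<f(x)$. Hence $d>r$, and Lemma \ref{lem:first} gives
\begin{equation}\label{eq:cut}
\langle\nu,y-x^*\rangle\leq\langle\nu,x-x^*\rangle,\qquad\forall\,y\in\Omega_\delta\cap B_r(x^*).
\end{equation}
Taking $y=x^*$ shows that $\langle\nu,u\rangle\geq0$. So $\nu=u\sin\theta+w\cos\theta$, where $\theta\in[0,\pi/2]$ and $w$ is a unit vector orthogonal to $u$ (take $w=0$ if $\theta=\pi/2$). We must prove that $d\sin\theta\geq m_r(d)$.

If $r\cos\theta\leq\delta$, the point $y=x^*+r\nu$ is within distance $\delta$ of the segment $[x^*,x]\subset M$. Then \eqref{eq:cut} gives $d\sin\theta\geq r\geq m_r(d)$.

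If $r\cos\theta>\delta$, then $\ell>0$ and $\tan\theta<\ell/\delta$. The point $y=x^*+\ell u+\delta w$ is admissible in \eqref{eq:cut}, which gives $\tan\theta\geq\delta/(d-\ell)$. The two bounds on $\tan\theta$ imply $d\ell>r^2$. The lower bound and \eqref{eq:margin2} then give $d\sin\theta\geq m_r(d)$.
\end{proof}

Given $r>0$, consider the recursion
\begin{equation}\label{eq:recursion}
d_1=D,\qquad d_{j+1}=\sqrt{d_j^2-m_r(d_j)^2}\quad\text{as long as }d_j>r.
\end{equation}
Let $K(r)$ be the first index $j$ with $d_j\leq r$. It is finite because $m_r\geq\min\{r,\delta\}$.

\begin{theorem}\label{th:upper}
On every instance of $\mathcal P(0,\delta)$, iteration \eqref{eq:method} with $\rho_j=m_r(d_j)$ satisfies
\[
\min_{1\leq j\leq K(r)}f(x^j)-f^*\leq Lr.
\]
\end{theorem}

\begin{proof}
Suppose that all these errors exceed $Lr$. We show by induction that $\|x^j-x^*\|\leq d_j$, the case $j=1$ being (A2). If this holds for some $j<K(r)$, then Lemma \ref{lem:margin} and the monotonicity of $m_r$ give $\langle g^j/\|g^j\|,x^j-x^*\rangle\geq\rho_j$. Since $\Pi_M$ is nonexpansive,
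\[
\|x^{j+1}-x^*\|^2\leq d_j^2-2\rho_j^2+\rho_j^2=d_{j+1}^2.
\]
Thus $\|x^{K(r)}-x^*\|\leq r$, which contradicts the Lipschitz bound.
\end{proof}

Under strong quasiconvexity, the half-space in \eqref{eq:cut} can be replaced by a ball of radius
\[
R:=L/\mu .
\]
This is the source of the faster rate in the next result.

\begin{theorem}\label{th:upperstrong}
Let $\mu>0$ and $k\geq2$. On every instance of $\mathcal P(\mu,\delta)$, iteration \eqref{eq:method} with $\rho_j=2R/(j+1)$ satisfies
\[
\min_{1\leq j\leq k}f(x^j)-f^*\leq
\begin{cases}
\dfrac{2LR}{\sqrt{k+1}}&\text{for every }\delta>0,\\[3mm]
\dfrac{2LR}{k+1}&\text{if }\delta\geq\dfrac{2R}{k+1}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $0\leq r\leq\delta$, and suppose that $f(x^j)>f^*+Lr$ for all $j\leq k$. Put $\nu^j=g^j/\|g^j\|$. For $y\in B_r(x^*)\subset\Omega_\delta$, Lemma \ref{lem:first} gives $2R\langle\nu^j,x^j-y\rangle\geq\|x^j-y\|^2$. This says that $B_r(x^*)\subset B_R(x^j-R\nu^j)$, and hence $\|x^j-R\nu^j-x^*\|\leq R-r$. After squaring,
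\[
2R\langle\nu^j,x^j-x^*\rangle\geq\zeta_j,\qquad\text{where }\zeta_j:=\|x^j-x^*\|^2+2Rr-r^2.
\]
Therefore, for $j<k$,
\[
\zeta_{j+1}\leq\Big(1-\frac{\rho_j}{R}\Big)\zeta_j+\rho_j^2=\frac{j-1}{j+1}\zeta_j+\frac{4R^2}{(j+1)^2}.
\]
We have $\zeta_2\leq R^2$ and $j/(j+1)^2\leq1/(j+2)$, so induction gives $\zeta_k\leq4R^2/(k+1)$.

With $r=0$, this shows that either some iterate is optimal or $\|x^k-x^*\|\leq2R/\sqrt{k+1}$. The first bound follows. With $r=2R/(k+1)$, the inequality $\|x^k-x^*\|>r$ gives $\zeta_k>2Rr=4R^2/(k+1)$. This contradiction proves the second bound.
\end{proof}

\section{A Family of Hard Instances}\label{sec:lower}

Our instances use a maximum of affine functions that is revealed one piece at a time, as in \cite{NY}. Staggered offsets and random directions are standard tools for extending such arguments to randomized methods; see, for example, \cite{WS}. Two further ingredients are needed here. The first is a change of scale that makes the objective steep near its minimizer. The second is a feasible set whose neighborhood $\Omega_\delta$ avoids the region where this change of scale produces large subgradients.

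\subsection{The Objective Function}

Let $\mu,r>0$ and $0<\varepsilon<Lr$. Since $\int_0^{\mu r^2/2}L(2\mu t)^{-1/2}\,dt=Lr$, we can fix $\phi\in C^\infty(\R)$ such that $\phi(0)=0$, $\phi'=1$ outside $(0,\mu r^2/2)$, and
\begin{equation}\label{eq:phi}
1\leq\phi'(t)\leq\max\Big\{1,\frac{L}{\sqrt{2\mu t}}\Big\}\quad(t>0),\qquad\phi\Big(\frac{\mu r^2}{2}\Big)>\varepsilon.
\end{equation}
Let $M$ be compact and convex, let $v\in M$, and let $A_1,\ldots,A_J$ be affine functions. Put
\[
A_{J+1}(y):=\frac{\mu}{2}\|v\|^2-\mu\langle v,y\rangle .
\]
Let $C\geq1$ be an upper bound for $\|y\|$ on $\Omega_\delta$ and for all $|A_j(0)|$ and $\|\nabla A_j\|$, $j\leq J+1$. Set
\[
W(y):=2C\|y\|-3C^2-2C,\qquad T:=3C+3.
\]
Since $|A_j(y)|\leq C(1+\|y\|)$, the function $W$ is smaller than every $A_j$ on $\Omega_\delta$ and larger than every $A_j$ outside $B_T(0)$. Define
\begin{equation}\label{eq:hard}
f_j(y):=\phi\Big(\frac{\mu}{2}\|y\|^2+\max\{W(y),A_1(y),\ldots,A_j(y)\}\Big),\qquad f:=f_{J+1}.
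\end{equation}
For $1\leq j\leq J$, we call a point $y$ \emph{$j$-blind} if $\|y\|>T$, or if $A_j(y)>A_i(y)$ for all $i\in\{j+1,\ldots,J+1\}$.

\begin{lemma}\label{lem:function}
Assume that
\begin{itemize}
\item[$(a)$] $A_j<A_{J+1}$ on $\Omega_\delta\cap B_r(v)$ for all $j\leq J$;
\item[$(b)$] $\|\mu y+\nabla A_j\|\leq L$ for all $y\in\Omega_\delta$ and $j\leq J+1$.
\end{itemize}
Then $f$ is locally Lipschitz, Clarke regular and strongly quasiconvex with modulus $\mu$ on $\R^n$. It is $L$-Lipschitz on $\Omega_\delta$, and its minimum is $f(v)=0$. If $y$ is $j$-blind, then $f=f_j$ near $y$, and either $y\notin M$ or $f(y)>\varepsilon$.
\end{lemma}

\begin{proof}
Write $f=\phi\circ F$. The function $F$ is strongly convex with modulus $\mu$, and $\phi$ is smooth and increasing, so $f$ is locally Lipschitz and regular. Since $\phi(t-c)\leq\phi(t)-c$ for $c\geq0$, inequality \eqref{eq:sqc} passes from $F$ to $f$. (The example in \cite[Remark 1(ii)]{KL} is also a composition of this kind.)

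We have $F(y)\geq\frac{\mu}{2}\|y\|^2+A_{J+1}(y)=\frac{\mu}{2}\|y-v\|^2$ everywhere. By $(a)$, equality holds near each point $y$ of $\Omega_\delta\cap B_r(v)$. In particular, $\min f=f(v)=0$. At such a point $y$, \eqref{eq:phi} and $(b)$ with $j=J+1$ give
\[
\|\nabla f(y)\|\leq\max\{\mu\|y-v\|,L\}=L.
\]
Near a point $y\in\Omega_\delta\setminus B_r(v)$ we have $F>\mu r^2/2$, so $f-F$ is constant there and $f(y)>\varepsilon$. Moreover, $W$ is inactive at $y$, so $(b)$ gives $\partial f(y)=\partial F(y)\subset B_L(0)$. By the mean value theorem for Clarke subgradients, $f$ is $L$-Lipschitz on $\Omega_\delta$.

If $y$ is $j$-blind, the pieces $A_i$ with $i>j$ are inactive near $y$, so $f=f_j$ there. If also $y\in M$, then $\|y\|\leq T$, and hence $A_j(y)>A_{J+1}(y)$. By $(a)$, $y\notin B_r(v)$, so $f(y)>\varepsilon$.
\end{proof}

\subsection{The Feasible Set}

Let $a=(a_1,\ldots,a_k)$ have positive entries. Define
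\[
d_j:=\Big(\sum_{i\geq j}a_i^2\Big)^{1/2},\qquad
P:=\{(t_1a_1,\ldots,t_ka_k):\ 1\geq t_1\geq\cdots\geq t_k\geq0\}.
\]
The next lemma reduces a lower bound for all methods to $k$ linear inequalities on a subset of $\R^k$.

\begin{lemma}\label{lem:tree}
Let $\mu,r,G>0$ satisfy $d_1\leq D$ and $G+\mu(2d_1+\delta)\leq L$. Suppose that the linear functions
\[
\Lambda_j(y):=Gy_j-\mu\sum_{i\geq j}a_iy_i,\qquad j=1,\ldots,k,
\]
are positive on $Y_r:=(P+\delta B_1(0))\cap B_r(a)$. Then $\Err_k(\mu,\delta)\geq Lr$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,Lr)$ and an integer $q\geq2$. Index the coordinates of $\R^n$ by the nonempty words of length at most $k$ over $\{1,\ldots,q\}$. For a word $\sigma$ of length $k$, let $\sigma|j$ be its prefix of length $j$, and define
\[
v_\sigma:=\sum_{j=1}^ka_je_{\sigma|j},\qquad\pi_\sigma(y):=(y_{\sigma|1},\ldots,y_{\sigma|k}).
\]
Let $M$ be the simplex whose vertices are $x^0:=0$ and all the $v_\sigma$. Then $M\subset B_{d_1}(0)$. The map $\pi_\sigma$ is nonexpansive and sends each vertex to a point $(a_1,\ldots,a_i,0,\ldots,0)$ with $0\leq i\leq k$. Consequently,
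\begin{equation}\label{eq:projection}
\pi_\sigma\big(\Omega_\delta\cap B_r(v_\sigma)\big)\subset Y_r.
\end{equation}

By compactness, there is $\tau>0$ such that $\Lambda_j>k\tau$ on $Y_r$ for all $j$. We use \eqref{eq:hard} with $J=k$, $v=v_\sigma$ and
\begin{align*}
A_j(y)&:=A_{k+1}(y)+(k+1-j)\tau-\Lambda_j(\pi_\sigma y)\\
&\phantom{:}=\frac{\mu}{2}d_1^2+(k+1-j)\tau-\mu\sum_{i<j}a_iy_{\sigma|i}-Gy_{\sigma|j}.
\end{align*}
The first expression and \eqref{eq:projection} give condition $(a)$ of Lemma \ref{lem:function}. Condition $(b)$ holds because $\|y\|\leq d_1+\delta$ on $\Omega_\delta$ and $\|\nabla A_j\|\leq\mu d_1+G$. Hence the resulting function $f^\sigma$ defines an instance of $\mathcal P(\mu,\delta)$. We choose $\tau$, $C$ and $T$ independently of $\sigma$ and $q$. The second expression shows that the truncated function $f_j^\sigma$ depends only on $\sigma|j$.

Put $\kappa=\tau/(2L)$. We claim that
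\begin{equation}\label{eq:blind}
\sum_{i\geq j}y_{\sigma|i}^2<\kappa^2\quad\Longrightarrow\quad y\text{ is $j$-blind}.
\end{equation}
Indeed, $\|\nabla\Lambda_i\|\leq G+\mu d_1\leq L$, so the hypothesis gives $|\Lambda_i(\pi_\sigma y)|<\tau/2$ for $j\leq i\leq k$. The offsets $(k+1-i)\tau$ then ensure that $A_j(y)>A_i(y)$ for $j<i\leq k+1$.

Now fix a deterministic method and draw $\sigma$ uniformly. Consider an auxiliary run in which the $j$th test point $y^j$ is answered with the germ of $f_j^\sigma$. Then $y^j$ depends only on $\sigma|(j-1)$. Given this prefix, each $\sigma|i$ with $i\geq j$ is uniform over at least $q$ words of length $i$. Thus
\[
\mathbb E\Big[\sum_{i\geq j}(y^j_{\sigma|i})^2\ \Big|\ \sigma|(j-1)\Big]\leq\frac{\|y^j\|^2}{q}.
\]
Points of norm greater than $T$ are always blind. By \eqref{eq:blind} and Markov's inequality, with probability at least $1-kT^2/(q\kappa^2)$, the point $y^j$ is $j$-blind for every $j$.

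On this event, Lemma \ref{lem:function} and induction show that the auxiliary run is the true run on $f^\sigma$, and that its error exceeds $\varepsilon$. Averaging over deterministic methods gives
\[
\Err_k(\mu,\delta)\geq\varepsilon\Big(1-\frac{kT^2}{q\kappa^2}\Big).
\]
It remains to let $q\to\infty$ and then $\varepsilon\uparrow Lr$.
\end{proof}

\section{The Quasiconvex Case}\label{sec:qc}

\subsection{The Exact Minimax Error}

The proof of Lemma \ref{lem:margin} uses only the segment $[x^*,x]$, and iteration \eqref{eq:method} discards all earlier subgradients. Nevertheless, Theorem \ref{th:upper} cannot be improved.

\begin{theorem}\label{th:exact}
For every $k\geq1$ and $\delta>0$,
\[
\Err_k(0,\delta)=Lr_k,\qquad\text{where }r_k:=\min\{r>0:\ K(r)\leq k\}.
\]
This error is attained by the method of Theorem \ref{th:upper} with $r=r_k$.
\end{theorem}

\begin{proof}
The set $\{r>0:K(r)>k\}$ is open by continuity of \eqref{eq:recursion}. It contains $(0,D/\sqrt{k})$ because $m_r\leq r$, and it does not contain $D$. So $r_k$ exists, and Theorem \ref{th:upper} gives $\Err_k(0,\delta)\leq Lr_k$.

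Let $0<r<r_k$. Then $d_1,\ldots,d_k$ in \eqref{eq:recursion} all exceed $r$. Put
\[
a_j:=m_r(d_j)\quad(j<k),\qquad a_k:=d_k,
\]
so that $d_j^2=\sum_{i\geq j}a_i^2$, as in Section \ref{sec:lower}. We claim that, for every $j$,
\begin{equation}\label{eq:claim}
y\in P+\delta B_1(0),\quad y_j\leq0\quad\Longrightarrow\quad\|y-a\|\geq r.
\end{equation}
This is clear if $a_j\geq r$. Otherwise, $j<k$ and $d_j\ell>r^2$. By \eqref{eq:margin2}, $a_j=d_j\sin\theta$, where $\theta\in(0,\pi/2)$ and
\[
\cot\theta=\frac{d_j-\ell}{\delta}>\frac{\delta}{\ell}.
\]
Let $u=d_j^{-1}\sum_{i\geq j}a_ie_i$, and write $e_j=u\sin\theta+w\cos\theta$ with $w$ a unit vector orthogonal to $u$. Choose $z=(t_ia_i)_i\in P$ with $\|y-z\|\leq\delta$. Since $t_i\leq t_j$ for $i\geq j$,
\[
\langle a-z,w\rangle\cos\theta=(1-t_j)a_j-\frac{a_j}{d_j^2}\sum_{i\geq j}(1-t_i)a_i^2\leq0.
\]
Hence $\beta:=\langle a-y,w\rangle\leq\delta$. With $\alpha:=\langle a-y,u\rangle$, the assumption $y_j\leq0$ reads $\alpha\sin\theta+\beta\cos\theta\geq d_j\sin\theta$. Therefore,
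\[
\alpha\geq d_j-\beta\cot\theta=\ell+(\delta-\beta)\cot\theta\geq\ell+(\delta-\beta)\frac{\delta}{\ell}.
\]
Thus $\ell\alpha+\delta\beta\geq\ell^2+\delta^2=r^2$. The Cauchy--Schwarz inequality gives $\alpha^2+\beta^2\geq r^2$, which proves \eqref{eq:claim}.

Let $0<r'<r$. By \eqref{eq:claim}, all coordinates are positive on the compact set $Y_{r'}$. Lemma \ref{lem:tree} therefore applies with $G=L/2$ and a sufficiently small $\mu>0$. It gives $\Err_k(0,\delta)\geq\Err_k(\mu,\delta)\geq Lr'$. Since $r'$ can be arbitrarily close to $r_k$, the theorem follows.
\end{proof}

To describe the solution of the recursion, we use the function
\[
\Phi(s):=\int_s^1\frac{2(t-s)^2}{t}\,dt=1-4s+3s^2-2s^2\ln s,
\]
which is a decreasing bijection of $(0,1)$ onto itself.

\begin{theorem}[Sharp threshold]\label{th:threshold}
The following assertions hold.
\begin{itemize}
\item[$(i)$] $\Err_k(0,\delta)\geq LD/\sqrt{k}$, with equality if and only if $\delta\geq D\sqrt{k-1}/k$.
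\item[$(ii)$] $\Err_k(0,\delta)\geq\frac{L}{2}\big(D-\delta\sqrt{k-1}\big)$.
\item[$(iii)$] If $0<\lambda<1$, then $\Err_k(0,\lambda D/\sqrt{k})\to LD\,\Phi^{-1}(\lambda^2)$ as $k\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ We have already seen that $r_k\geq D/\sqrt{k}$, and clearly $r_1=D$. Let $k\geq2$ and $r=D/\sqrt{k}$. The stated condition on $\delta$ is equivalent to $D\ell\leq r^2$. If it holds, then $m_r=r$ on $(r,D]$, and so $K(r)=k$. If it fails, then $m_r(D)<r$, and
\[
d_j^2\geq D^2-m_r(D)^2-(k-2)r^2>r^2\qquad(j\leq k).
\]
In this case $K(r)>k$, so $r_k\neq r$.

$(ii)$ Let $0<2r<D-\delta\sqrt{k-1}$. Formula \eqref{eq:margin} gives $\delta^2/m_r(d)^2\geq1-2r/d$. This is obvious if $r\leq\delta$, and otherwise it follows from $(x-y)_+^2\geq x^2-2xy$ for $x,y\geq0$. The function $V(z)=(\sqrt z-2r)_+^2$ is convex, with $V'(z)=(1-2r/\sqrt z)_+$. Hence
\[
V(d_{j+1}^2)\geq V(d_j^2)-V'(d_j^2)\,m_r(d_j)^2\geq V(d_j^2)-\delta^2.
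\]
Since $V(D^2)>(k-1)\delta^2$, we get $d_j>2r$ for all $j\leq k$. Thus $K(r)>k$ for every such $r$.

$(iii)$ Fix $r\in(0,D)$ and let $\delta<r$. Write $K=K(r)$, $\rho_j=m_r(d_j)$ and
\[
I:=\int_r^D\frac{2t}{m_r(t)^2}\,dt.
\]
By the monotonicity of $m_r$, the interval $[\max\{d_{j+1},r\},d_j]$ contributes at most $1$ to $I$. For $j\leq K-2$, it contributes at least $\rho_j^2/\rho_{j+1}^2\geq1-2\ln(\rho_{j+1}/\rho_j)$. As $\delta\leq\rho_j\leq r$, summation gives
\[
I+1\leq K(r)\leq I+2+2\ln(r/\delta).
\]
As $\delta\downarrow0$, we have $\delta^2/m_r(t)^2\to(1-r/t)^2$ boundedly. Hence $\delta^2K(r)\to D^2\Phi(r/D)$.

For $\delta=\lambda D/\sqrt{k}$, this means that $K(r)/k\to\Phi(r/D)/\lambda^2$. If $\Phi(r/D)<\lambda^2$, then eventually $K(r)\leq k$ and $\Err_k(0,\delta)\leq Lr$. If $\Phi(r/D)>\lambda^2$, then eventually $K(r)>k$. This is the only property of $r$ used in the lower bound of Theorem \ref{th:exact}, so $\Err_k(0,\delta)\geq Lr$. The limit follows.
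\end{proof}

\begin{remark}[Which assumption is needed outside $M$]
The functions used in the lower bound are Clarke regular and strongly quasiconvex on all of $\R^n$, with a small modulus, and their only critical point is the minimizer. Only the value of the Lipschitz constant deteriorates outside $\Omega_\delta$. Thus, even for these functions, no method guarantees an error tending to zero in terms of $k$, $D$ and $\sup\{\|g\|:g\in\partial f(x),\ x\in M\}$ alone. This is a worst-case statement over $M$. Particular feasible sets may admit better bounds.
\end{remark}

\begin{example}
Let $L=D=1$ and $\delta=10^{-3}$. With $k=10^6$ test points, the minimax error is exactly $10^{-3}$, as for convex functions. With $k=810\,000$ it is at least $0.05$, and with $k=250\,000$ it is at least $0.25$. The corresponding convex values are $1/900$ and $1/500$.
\end{example}

\subsection{Dependence on the Dimension}

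The simplex of Lemma \ref{lem:tree} has a very large dimension. We now show that a dimension proportional to $k$ already prevents convergence, at the price of worse constants. The proof combines Lemma \ref{lem:function} with the string-guessing idea of Braun, Guzm\'an and Pokutta \cite{BGP}.

\begin{theorem}\label{th:dimension}
Let $n\geq3$, $k\geq1$ and $0<\delta\leq2^{-8-24k/n}D/\sqrt n$. Then
\[
2^{-9-24k/n}LD\leq\Err_k^n(0,\delta)\leq2LD\,(1-1/e)^{k/n}.
\]
\end{theorem}

\begin{proof}
For the upper bound, apply the center of gravity method to $M'=M\cap B_D(x^0)$ inside its affine hull. That is, test the centroid $x^j$ of the current set and keep the part where $\langle g^j,y-x^j\rangle\leq0$. Suppose that all $k$ errors exceed $2LD\alpha$, with $0<\alpha<1$. By Lemma \ref{lem:first}, the set $x^*+\alpha(M'-x^*)$ survives every cut. By Lemma \ref{lem:margin}, $\langle g^j,x^j-x^*\rangle>0$, so each cut is a proper half-space of the affine hull. Gr\"unbaum's theorem \cite{Grunbaum} states that such a half-space through the centroid retains at most the fraction $1-1/e$ of the volume. Hence $\alpha^n\leq(1-1/e)^k$, as required.

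For the lower bound, put
\[
p=\Big\lfloor\frac{n-1}{2}\Big\rfloor,\quad h=\Big\lceil\frac{2k}{p}\Big\rceil,\quad J=ph,\quad r=\frac{8^{-h}D}{32},\quad c=\frac{D}{2\sqrt p}.
\]
Since $p\geq n/4$, we have $r\geq2^{-8-24k/n}D$, and so $\delta\leq r/\sqrt n$. It suffices to show that $\Err_k^n(0,\delta)\geq\varepsilon/2$ for every $\varepsilon\in(0,Lr)$.

Identify $j\in\{1,\ldots,J\}$ with $(l,i)\in\{1,\ldots,h\}\times\{1,\ldots,p\}$ in lexicographic order. For $\sigma\in\{-1,1\}^J$, define $u_\sigma\in[-c,c]^p$ and affine functions $\Gamma_j$ by
\[
(u_\sigma)_i:=c\sum_{l=1}^h2^{-l}\sigma_{l,i},\qquad
\Gamma_{l,i}(y):=\sigma_{l,i}\Big(y_i-c\sum_{l'<l}2^{-l'}\sigma_{l',i}\Big).
\]
By a volume comparison, a maximal $2^{-h}$-separated subset of the unit ball of $\R^p$ has at least $2^J$ points. Lifting them to a hemisphere, we obtain unit vectors $w_\sigma\in\R^{p+1}$ with mutual distances at least $2^{-h}$. Let $v_\sigma:=(u_\sigma,\frac D2w_\sigma)\in\R^n$, with a zero coordinate appended if necessary. Let $M$ be the convex hull of $x^0:=0$ and all the $v_\sigma$. Then $M\subset B_D(0)$, and $\Gamma_j(v_\sigma)\geq c2^{-h}$ for all $j$.

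Take $y\in\Omega_\delta\cap B_r(v_\sigma)$ and $z\in M$ with $\|y-z\|\leq\delta$. Write $z=(1-t)v_\sigma+tz'$, where $t\in[0,1]$ and $z'$ is a convex combination of the other generating points of $M$. Then
\[
2r\geq\langle v_\sigma-z,(0,w_\sigma)\rangle\geq tD4^{-h-1},
\]
so $t\leq2^{-h}/4$. For $i\leq p$, this gives $|y_i-(u_\sigma)_i|\leq2ct+\delta\leq\frac34c2^{-h}$. With $\tau:=c2^{-h}/8$, we conclude that
\[
\Gamma_j\geq2\tau\quad\text{on }\Omega_\delta\cap B_r(v_\sigma),\qquad j=1,\ldots,J.
\]

For $0<\eta<1$, we use \eqref{eq:hard} with $v=v_\sigma$, $\mu=\eta^{J+1}$ and $A_j=\eta^j(\tau-\Gamma_j)$ for $j\leq J$. Choose $C$ and $T$ independently of $\eta$ and $\sigma$. There is $H$, also independent of them, such that $|A_j|\leq H\eta^j$ on $B_T(0)$ for all $j\leq J+1$. Take $\eta$ so small that $H\eta<\tau$ and condition $(b)$ of Lemma \ref{lem:function} holds. Then $(a)$ holds too, and
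\[
\Gamma_j(y)\leq0\quad\Longrightarrow\quad y\text{ is $j$-blind}.
\]
The function $f_j$ depends only on $\sigma_1,\ldots,\sigma_j$.

Fix a deterministic method and draw $\sigma$ uniformly. Note that $\Gamma_j(y)=\sigma_j\xi_j(y)$, where $\xi_j$ depends only on earlier bits. To answer a test point $y$, reveal new bits in order until one satisfies $\sigma_j=-\operatorname{sign}\xi_j(y)$, with $\operatorname{sign}0=1$. At that moment $y$ is $j$-blind. Hence the answer is determined by the revealed bits, and $y$ is either infeasible or has error greater than $\varepsilon$.

Each new bit ends the current round with conditional probability $1/2$. Since $J\geq2k$, all $k$ rounds are completed with probability at least $1/2$. The expected error is therefore at least $\varepsilon/2$, and averaging extends this to randomized methods.
\end{proof}

Thus, for $\varepsilon\leq2^{-10}LD$ and sufficiently small $\delta$, the number of test points needed for accuracy $\varepsilon$ is of order $n\ln(LD/\varepsilon)$, uniformly in $n\geq3$. For convex functions, it never exceeds $\lceil(LD/\varepsilon)^2\rceil$.

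\section{The Strongly Quasiconvex Case}\label{sec:sqc}

In this section $\mu>0$ and $R=L/\mu$. We first turn Lemma \ref{lem:tree} into a numerical criterion, keeping the notation $a_j$, $d_j$ of Section \ref{sec:lower}.

\begin{lemma}\label{lem:criterion}
Suppose that $d_1\leq D$, that $G:=L-\mu(2d_1+\delta)>0$, and that $b>0$ satisfies $Ga_j-\mu d_j^2>Lb$ for all $j\leq k$. Then
\[
\Err_k(\mu,\delta)\geq L\max\Big\{b,\ \Big(1-\frac{\delta}{b}\Big)a_k-\delta\Big\}.
\]
\end{lemma}

\begin{proof}
Each $\Lambda_j$ is $L$-Lipschitz and $\Lambda_j(a)>Lb$. So $\Lambda_j>0$ on $Y_b$, and Lemma \ref{lem:tree} gives the bound $Lb$.

Suppose now that $r:=(1-\delta/b)a_k-\delta$ is positive. Let $y\in Y_r$, and choose $z=(t_ia_i)_i\in P$ with $\|y-z\|\leq\delta$. Then $(1-t_k)a_k\leq\|z-a\|\leq r+\delta$, so $t_j\geq t_k\geq\delta/b$. Since $t_i\leq t_j$ for $i\geq j$,
\[
\Lambda_j(y)\geq\Lambda_j(z)-L\delta\geq t_j(Ga_j-\mu d_j^2)-L\delta>0.
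\]
Lemma \ref{lem:tree} gives the bound $Lr$.
\end{proof}

The next theorem identifies, up to absolute constants, the number of test points needed to reach the error $Lr$.

\begin{theorem}\label{th:order}
Let $0<\delta\leq R/4$ and $0<r\leq D/8$. Put $\varrho:=\min\{r,\delta\}$ and
\[
N:=\min\Big\{\frac{D^2}{\varrho^2},\ \frac{R}{\varrho},\ \frac{R^2}{r^2}\Big\}.
\]
Then $\Err_k(\mu,\delta)\leq Lr$ for $k\geq\max\{2,4N\}$, and $\Err_k(\mu,\delta)\geq Lr$ for $1\leq k\leq N/48^2$.
\end{theorem}

\begin{proof}
If $N=D^2/\varrho^2$, the upper bound follows from Theorem \ref{th:upper}, because $K(\varrho)=\lceil D^2/\varrho^2\rceil$. In the other two cases, it follows from the two estimates of Theorem \ref{th:upperstrong}.

For the lower bound, let $d=\min\{D/2,R/(12\sqrt k)\}$. The assumptions on $k$ and $r$ give $d\geq4r$ and $d/\sqrt k\geq24\varrho$. Take $a_j=d/\sqrt k$ for $j<k$ and $a_k=d$. Then $d_1\leq\sqrt2\,d\leq D$ and $G\geq L(1-\sqrt2/6-1/4)\geq L/2$. Moreover,
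\[
Ga_j-\mu d_j^2\geq L\Big(\frac{d}{2\sqrt k}-\frac{2d^2}{R}\Big)\geq\frac{Ld}{3\sqrt k}>2L\varrho .
\]
Apply Lemma \ref{lem:criterion} with $b=2\varrho$. If $r\leq\delta$, then $b\geq r$. If $r>\delta$, then $(1-\delta/b)a_k-\delta=d/2-\delta\geq r$.
\end{proof}

Nonuniform weights $a_j$ give much sharper constants near the critical width.

\begin{theorem}\label{th:transition}
Fix $\lambda>0$, and let $E_k:=\Err_k(\mu,\lambda R/k)/(LR)$.
\begin{itemize}
\item[$(i)$] If $\lambda\geq2$, then
\[
1\leq\liminf_{k\to\infty}kE_k\leq\limsup_{k\to\infty}kE_k\leq2.
\]
\item[$(ii)$] If $\lambda<1$, then
\[
(1-\sqrt\lambda)^{3/2}\leq\liminf_{k\to\infty}\sqrt k\,E_k\leq\limsup_{k\to\infty}\sqrt k\,E_k\leq2.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are those of Theorem \ref{th:upperstrong}. For the lower bounds, fix $0<\beta<\theta<1$ and define
\[
b:=\frac{\beta R}{k},\qquad w_j:=\frac{\theta R}{j+\sqrt k},\qquad d_j^2:=R(w_j-b),\qquad j=1,\ldots,k.
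\]
For large $k$, all the $d_j^2$ are positive. The corresponding weights are
\[
a_j=\sqrt{R(w_j-w_{j+1})}=\sqrt{\frac{w_jw_{j+1}}{\theta}}\quad(j<k),\qquad
a_k=d_k\sim R\sqrt{\frac{\theta-\beta}{k}}.
\]
As $k\to\infty$, we have $d_1\to0$ and $G\to L$. Also, $a_j/w_j\to\theta^{-1/2}>1$ uniformly in $j<k$, and $a_k/w_k\to\infty$. Hence, for large $k$,
\[
Ga_j>Lw_j=\mu d_j^2+Lb,\qquad j=1,\ldots,k,
\]
and Lemma \ref{lem:criterion} applies. Its first bound gives $\liminf kE_k\geq\beta$, and $(i)$ follows by letting $\beta\uparrow1$. If $\lambda<1$, take $\beta=\sqrt\lambda$. The second bound gives
\[
\liminf_{k\to\infty}\sqrt k\,E_k\geq(1-\sqrt\lambda)\sqrt{\theta-\sqrt\lambda},
\]
and $(ii)$ follows by letting $\theta\uparrow1$.
\end{proof}

\begin{remark}[Relation to strongly convex optimization]
When the assumptions hold on $M$ alone, the distance estimates of \cite{KL,Matos} have the same order as in the strongly convex case. Theorem \ref{th:transition}$(ii)$ shows that this agreement does not extend to function values: the resulting order $k^{-1/2}$ is optimal among all methods. On a neighborhood of width $2L/(\mu(k+1))$, Theorem \ref{th:upperstrong} recovers the strongly convex bound of \cite{LSB}, including its constant. For $\mu>0$ we have not determined the exact minimax error, and Theorem \ref{th:transition} leaves the range $1\leq\lambda<2$ undecided.
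\end{remark}

\begin{thebibliography}{99}

\bibitem{BGP}
G. Braun, C. Guzm\'an, S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, \emph{IEEE Trans. Inform. Theory} 63 (2017), 4709--4724.

\bibitem{Clarke}
F.H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{DV}
C.A. De Bernardi, L. Vesel\'y, Extendability of quasiconvex functions in finite-dimensional normed spaces, arXiv:2603.05206 (2026).

\bibitem{DT}
Y. Drori, M. Teboulle, An optimal variant of Kelley's cutting-plane method, \emph{Math. Program.} 160 (2016), 321--351.

\bibitem{Grunbaum}
B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960), 1257--1261.

\bibitem{HLS}
E. Hazan, K.Y. Levy, S. Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, \emph{Advances in Neural Information Processing Systems} 28 (2015).

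\bibitem{KL}
R. Khachatryan, F. Lara, Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization, arXiv:2611.15144 (2026).

\bibitem{Kiwiel}
K.C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, \emph{Math. Program.} 90 (2001), 1--25.

\bibitem{LSB}
S. Lacoste-Julien, M. Schmidt, F. Bach, A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method, arXiv:1212.2002 (2012).

\bibitem{Matos}
J.F. Matos Ascona, J.C. Huaccha Neyra, L. Santa Cruz Calder\'on, H.L. L\'opez-L\'azaro, First-order characterizations of strong quasiconvexity with the exact modulus, arXiv:2611.17477 (2026).

\bibitem{NY}
A.S. Nemirovski, D.B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{N84}
Yu. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions (in Russian), \emph{Ekonomika i Mat. Metody} (1984), 519--531.

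\bibitem{N23}
Yu. Nesterov, Primal subgradient methods with predefined stepsizes, arXiv:2311.13838 (2023).

\bibitem{SX}
K. Scheinberg, Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867 (2026).

\bibitem{Vial}
J.-P. Vial, Strong convexity of sets and functions, \emph{J. Math. Econom.} 9 (1982), 187--205.

\bibitem{WS}
B. Woodworth, N. Srebro, Lower bound for randomized first order convex optimization, arXiv:1709.03594 (2017).

\end{thebibliography}

\end{document}
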